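# Boundary conditions and uniqueness in the Tracy–Widom formula for the generating function of the Pearcey process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chouteau expressed the second logarithmic derivative of the generating function of the Pearcey process through a solution of a coupled third order system and of a nonlinear heat equation. We determine which solution occurs.

For finitely many times and any compactly supported weight $\sigma\le1$ of bounded variation, gap probabilities included, we extend the equations and prove that they have exactly one solution with an explicit behaviour as the time tends to $+\infty$. We also obtain an integrated formula for the generating function itself.

For one time and a step weight with values less than $1$, we find the asymptotics as the translation parameter tends to $\pm\infty$. They correct those stated by Chouteau. In this case the third order system alone has exactly one solution with these asymptotics at both ends, and infinitely many with these asymptotics at $+\infty$.

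**Keywords:** Pearcey process, generating function, uniqueness, connection formulas, Riemann–Hilbert problems.

## 1 Introduction

The Pearcey process describes the particles of a determinantal model near a point where a gap opens in the limiting density. Brézin and Hikami [9] found it in Gaussian matrices with an external source. It also governs non-intersecting Brownian paths when they split into two groups [7, 19], and skew plane partitions near a cusp [18]. We write $\mathcal P(\tau)$ for the configuration at time $\tau\in\mathbb R$.

Many differential equations are known for its statistics. Tracy and Widom [19] derived a closed system of PDEs for the multi-time gap probabilities, and Bertola and Cafasso [6] gave a Riemann–Hilbert problem for them. Scalar PDEs were found in [1, 2, 5]. Dai, Xu and Zhang [13] and Charlier and Moreillon [11] wrote the generating function on dilated symmetric intervals in terms of a Hamiltonian system, and proved that this system has a solution with given asymptotics. To our knowledge, none of these works shows that its differential equations and boundary conditions have only one solution. For the Airy process, this is the role of the Hastings–McLeod theorem [15].

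Our starting point is [12, Theorem 1.2]. Let $a_1<\dots<a_N$, $k_0=k_N=0$ and $k_j\in[0,1]$, with $\kappa_j:=k_j-k_{j-1}\ne0$. Put
$$F(s,\tau)=\mathbb E\prod_{j=1}^{N-1}(1-k_j)^{\#\,\mathcal P(\tau)\cap(a_j+s,\,a_{j+1}+s)}.\tag{1.1}$$
A prime denotes $\partial_s$. Chouteau proves that $(\log F)''=p^Tq$, where the vectors $p,q\in\mathbb C^N$ satisfy
$$\begin{aligned}q_j'''+(3p^Tq-\tau)q_j'+3(p^Tq')q_j&=(a_j+s)q_j,\\ p_j'''+(3p^Tq-\tau)p_j'+3(p'^Tq)p_j&=-(a_j+s)p_j,\end{aligned}\tag{1.2}$$
together with $q_\tau=\frac12q''+(p^Tq)q$ and $p_\tau=-\frac12p''-(p^Tq)p$. He also states that
$$p_j\sim\sqrt{\kappa_j}\,P(a_j+s,\tau),\qquad q_j\sim\sqrt{\kappa_j}\,Q(a_j+s,\tau),\qquad s\to+\infty.\tag{1.3}$$
Here, with $\theta_{x,\tau}(\mu)=\frac{\mu^4}4-\frac{\tau\mu^2}2-x\mu$,
$$Q(x,\tau)=\frac1{2\pi i}\int_{i\mathbb R}e^{-\theta_{x,\tau}(\lambda)}d\lambda,\qquad P_\pm(x,\tau)=\frac1{2\pi i}\int_{\Sigma_\pm}e^{\theta_{x,\tau}(\mu)}d\mu,\qquad P=P_++P_-.$$
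The contour $\Sigma_+$ runs from $e^{i\pi/4}\infty$ to $e^{-i\pi/4}\infty$ in the right half-plane, and $\Sigma_-=-\Sigma_+$.

The purpose of this paper is to turn this formula into a characterisation of $F$. We do so first for several times and general weights, and then for the system (1.2) at fixed time.

Let $\mathcal T\subset\mathbb R$ be finite. A *weight* is a function $\sigma:\mathcal T\times\mathbb R\to(-\infty,1]$ with bounded variation in $x$ and support in some set $|x|<L$. Define
$$F(s,\tau)=\mathbb E\prod_{t\in\mathcal T}\ \prod_{y\in\mathcal P(\tau+t)}\bigl(1-\sigma(t,y-s)\bigr).\tag{1.4}$$
Let $d\sigma$ be the signed measure $\partial_x\sigma$, let $Z$ be its support, and set $\langle f,h\rangle=\int fh\,d\sigma$. Points of $X=\mathcal T\times[-L,L]$ are written $\xi=(t_\xi,x_\xi)$. As a function on $X$, $Q$ means $Q(x_\xi+s,\tau+t_\xi)$. The same convention applies to $P$ and to $\Pi:=|P_+|+|P_-|$.

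Integral operators on $X$ act with respect to Lebesgue measure. Put
$$H(\xi,\zeta)=\frac{\mathbf 1_{t_\xi>t_\zeta}}{\sqrt{2\pi(t_\xi-t_\zeta)}}\,e^{-\frac{(x_\xi-x_\zeta)^2}{2(t_\xi-t_\zeta)}},\qquad b=\sum_{n\ge0}(-H\sigma)^n1,\qquad R^0=-\sum_{n\ge0}(-H\sigma)^nH.$$
These are finite sums of Gaussian integrals, independent of $s$ and $\tau$.

The unknowns are complex functions $\psi,\phi\in C(Z)$ and $R\in C(Z\times Z)$ depending smoothly on $(s,\tau)\in\mathbb R^2$. We write
$$v=\langle\phi,\psi\rangle,\qquad w=\langle\phi,\psi'\rangle,\qquad w^*=\langle\phi',\psi\rangle.$$

**Theorem 1.1.** *For every weight $\sigma$ there is exactly one triple $(\psi,\phi,R)$ satisfying:*

*(i) the third order system*
$$\begin{aligned}\psi'''+(3v-\tau-t_\xi)\psi'+(3w-x_\xi-s)\psi&=\int(t_\xi-t_\zeta)R(\xi,\zeta)\psi(\zeta)\,d\sigma(\zeta),\\ \phi'''+(3v-\tau-t_\xi)\phi'+(3w^*+x_\xi+s)\phi&=\int(t_\xi-t_\zeta)R(\zeta,\xi)\phi(\zeta)\,d\sigma(\zeta),\\ R'&=\psi\otimes\phi;\end{aligned}\tag{1.5}$$

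*(ii) the nonlinear heat equations*
$$\psi_\tau=\tfrac12\psi''+v\psi,\qquad\phi_\tau=-\tfrac12\phi''-v\phi,\qquad R_\tau=\tfrac12(\psi'\otimes\phi-\psi\otimes\phi');\tag{1.6}$$

*(iii) as $\tau\to+\infty$, uniformly on $Z$ and locally uniformly in $s$,*
$$\psi=bQ+o(Q),\qquad\phi=P+o(\Pi),\qquad R=R^0+o(1).\tag{1.7}$$

*For this triple, $(\log F)''=v$ and*
$$F(s,\tau)=\exp\Bigl(\frac14\int_\tau^\infty(\tau_1-\tau)\,G(s,\tau_1)\,d\tau_1\Bigr),\qquad G=\langle\phi,\psi''\rangle-2\langle\phi',\psi'\rangle+\langle\phi'',\psi\rangle+2v^2.\tag{1.8}$$
*If $\mathcal T=\{0\}$, then $b=1$, the integrals in (1.5) vanish, and $G=\tau v-v^2-\langle\phi',\psi'\rangle$. In that case the theorem also holds with the unknown $R$ deleted.*

For $\mathcal T=\{0\}$ and $\sigma=\sum k_j\mathbf 1_{(a_j,a_{j+1})}$, set
$$q_j=\sqrt{\kappa_j}\,\psi(a_j),\qquad p_j=\sqrt{\kappa_j}\,\phi(a_j).\tag{1.9}$$
Then (1.5) and (1.6) are Chouteau's equations. So the conditions (1.3) are correct, and determine the solution, if the limit $s\to+\infty$ is replaced by $\tau\to+\infty$.

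The limit $s\to\pm\infty$ is different, because the density of the process grows like $|s|^{1/3}$. Fix $\tau$ and suppose that all $k_j<1$. Define
$$\ell_j=\log\frac{1-k_{j-1}}{1-k_j},\qquad\nu_j=\frac{\ell_j}{2\pi},\qquad\gamma(s)=\sqrt{\tfrac2{3\pi}}\,|s|^{-1/3},$$
$$g(x)=\tfrac38x^{4/3}+\tfrac\tau4x^{2/3}-\tfrac{\tau^2}6,\qquad\vartheta(x)=\tfrac{3\sqrt3}8x^{4/3}-\tfrac{\sqrt3\,\tau}4x^{2/3},$$
$$\eta_j(s)=\nu_j\log\bigl(\sqrt3\,|s|^{1/3}\bigr)-\arg\Gamma(1+i\nu_j)-\sum_{l\ne j}\nu_l\log|a_j-a_l|.\tag{1.10}$$
Choose the square roots so that $\sqrt{\ell_j}/\sqrt{\kappa_j}>0$.

**Theorem 1.2.** *Let $\tau\in\mathbb R$, let $k_j\in(-\infty,1)$ with $k_0=k_N=0$ and all $\kappa_j\ne0$, and let $(p,q)$ be given by (1.9).*

*(i) As $s\to\pm\infty$,*
$$\begin{aligned}q_j&=\sqrt{\ell_j}\,\gamma(s)\,e^{-g(|s+a_j|)}\Bigl[\cos\bigl(\vartheta(|s+a_j|)\pm\eta_j(s)-\tfrac\pi6\bigr)+O(|s|^{-1/3})\Bigr],\\ p_j&=\pm\sqrt{\ell_j}\,\gamma(s)\,e^{g(|s+a_j|)}\Bigl[\cos\bigl(\vartheta(|s+a_j|)\pm\eta_j(s)-\tfrac\pi3\bigr)+O(|s|^{-1/3})\Bigr].\end{aligned}\tag{1.11}$$

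*(ii) The pair $(p,q)$ is the only solution of (1.2) on $\mathbb R$ that satisfies (1.11) at both ends with errors $o(1)$. More generally, suppose that a solution $(\tilde p,\tilde q)$ does so with the $\eta_j$ replaced by arbitrary real functions with bounded derivative for large $|s|$. Then $(\tilde p_j,\tilde q_j)=\epsilon_j(p_j,q_j)$ with $\epsilon_j\in\{1,-1\}$.*

*(iii) Uncountably many complex solutions of (1.2) on $\mathbb R$ satisfy (1.11) as $s\to+\infty$.*

By (ii), the phases (1.10) need not be prescribed. The rest of (1.11) forces them modulo $\pi$, so they are connection formulas for (1.2).

**Corollary 1.3.** *Let $k_j\in[0,1)$ with all $\kappa_j\neq0$. No pair of vectors with $p^Tq=(\log F)''$ satisfies (1.3). This remains true if (1.3) is only required up to errors that are $o(1)$ times the amplitudes of $P$ and $Q$.*

The error in [12] is in Lemma 4.4, where the jump of a ratio of two Riemann–Hilbert solutions should be conjugated by the second solution, which is exponentially large. The differential equations of [12] are not affected.

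**Remark 1.4.** When some $k_j=1$, Theorem 1.1 applies, but we prove no analogue of Theorem 1.2.

Several of our tools come from earlier work.

- The commutator method of Section 2 is that of [19].
- Integrals against $d\sigma$ appear in the Airy case in [3]. An integro-differential heat system like (1.6) was recently obtained in [8] for Hermite type kernels.
- For one time, the identity $4\partial_\tau^2\log F=G$ is a form of the Boussinesq type equation in [1, 12].
- Section 4 uses the confluent hypergeometric parametrix of [16], which was applied to the sine process in [10].
- Section 5 draws on the scattering theory of higher order operators [4] and on the isomonodromy method [14].

In Section 2 we derive the equations. In Section 3 we study the limit $\tau\to+\infty$ and prove Theorem 1.1. Section 4 treats the limit $s\to\pm\infty$ and proves Theorem 1.2(i), (iii) and Corollary 1.3. Section 5 proves Theorem 1.2(ii). Saddle point formulas and algebraic verifications are collected in the Appendix.

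## 2 From the generating function to a system of differential equations

### The extended Pearcey kernel

By [19] (see also [6, Section 3]), $F$ is the Fredholm determinant $\det(1-K\sigma)$ on $X$, where
$$K(\xi,\zeta)=\frac1{(2\pi i)^2}\int_{\Sigma_+\cup\Sigma_-}\int_{i\mathbb R}\frac{e^{\theta_{x_\zeta+s,\tau+t_\zeta}(\mu)-\theta_{x_\xi+s,\tau+t_\xi}(\lambda)}}{\lambda-\mu}\,d\lambda\,d\mu-H(\xi,\zeta).$$

**Lemma 2.1.** *For every weight, $F>0$.*

*Proof.* Let $\pi(l)$ be the probability that $[-l,l]$ contains no particle at any of the times $\tau+\mathcal T$. Then $F\ge\pi(L+|s|)$. The kernel is entire in the space variables, so by its Fredholm series $\pi$ extends to an entire function, with $\pi(0)=1$. Since $\pi$ is nonnegative and nonincreasing on $[0,\infty)$, a zero would force it to vanish on a half-line. This is impossible. ∎

Let $\mathcal M=x+s+t\,\partial_x$, acting on functions on $X$. We have
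$$\begin{gathered}Q_\tau=\tfrac12Q'',\qquad\mathcal MQ=Q'''-\tau Q',\\ K'=[\partial_x,K]=Q\otimes P,\qquad K_\tau=\tfrac12(Q'\otimes P-Q\otimes P'),\\ [\mathcal M,K]=Q''\otimes P-Q'\otimes P'+Q\otimes P''-\tau\,Q\otimes P.\end{gathered}\tag{2.1}$$
Only the last identity needs comment. The kernel of $[\mathcal M,K]$ is $(x_\xi-x_\zeta+t_\xi\partial_{x_\xi}+t_\zeta\partial_{x_\zeta})K$, and this operator annihilates $H$. For the double integral, apply $\partial_\lambda+\partial_\mu$ to the integrand. The result has integral zero, which gives the formula.

The identities (2.1) remain true under the substitution
$$(K,Q,P,\partial_\tau,x+s)\mapsto(K^T,P,Q,-\partial_\tau,-x-s).\tag{2.2}$$

### Equations for the resolvent

By Lemma 2.1, $\rho=(1-K\sigma)^{-1}$ exists on $C(X)$. Define
$$R=\rho K,\qquad\psi_n=\rho Q^{(n)},\qquad\phi_n=(1-K^T\sigma)^{-1}P^{(n)},\qquad u_{mn}=\int_XP^{(m)}\sigma\psi_n,$$
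and put $\psi=\psi_0$, $\phi=\phi_0$, $u=u_{00}$. These functions are smooth in $s$, $\tau$ and the space variables.

**Proposition 2.2.** *The triple $(\psi,\phi,R)$ satisfies (1.5) and (1.6). Moreover $(\log F)''=v$ and $4\partial_\tau^2\log F=G$. If $\mathcal T=\{0\}$, then $G=\tau v-v^2-\langle\phi',\psi'\rangle$.*

*Proof.* For $\partial=\partial_s$ or $\partial_\tau$ we have
$$\partial\rho=\rho(\partial K)\sigma\rho,\qquad \partial R=\rho(\partial K)(1-\sigma K)^{-1},\qquad \partial\log F=-\operatorname{Tr}\rho(\partial K)\sigma.$$
With (2.1), this gives $R'=\psi\otimes\phi$, $(\log F)'=-u$ and
$$\psi_n'=\psi_{n+1}+u_{0n}\psi,\qquad\phi_m'=\phi_{m+1}+u_{m0}\phi,\qquad u_{mn}'=u_{m+1,n}+u_{m,n+1}+u_{m0}u_{0n}.\tag{2.3}$$
Applying $\partial_x$ to $\psi_n=Q^{(n)}+K\sigma\psi_n$ gives
$$\partial_x\psi_n=\psi_n'+\int R(\cdot,\zeta)\psi_n(\zeta)\,d\sigma(\zeta).\tag{2.4}$$
Insert this in $\int\partial_x(P^{(m)}\sigma\psi_n)=0$ and use $\phi_m=P^{(m)}+R^T\sigma P^{(m)}$. The result is
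$$u_{mn}'=-\langle\phi_m,\psi_n\rangle.\tag{2.5}$$
In particular $(\log F)''=v$, and
$$u^2+u_{01}+u_{10}=-v,\qquad\psi_1=\psi'-u\psi,\qquad\psi_2=\psi''-u\psi'+(v-u_{01})\psi.\tag{2.6}$$
The same formulas hold for $\phi_1,\phi_2$, with $u_{10}$ in place of $u_{01}$.

The $\tau$-derivatives are
$$2\psi_\tau=\psi_2+u\psi_1-u_{10}\psi,\qquad 2R_\tau=\psi_1\otimes\phi-\psi\otimes\phi_1.$$
By (2.6), these are the first and third equations of (1.6).

Next apply $\mathcal M$ to $\psi=Q+K\sigma\psi$. By (2.1),
$$\mathcal M\psi=\bigl(\psi_3+u\psi_2-u_{10}\psi_1+u_{20}\psi\bigr)-\tau\psi'+\int R(\cdot,\zeta)\,t_\zeta\,\psi(\zeta)\,d\sigma(\zeta).$$
The bracket equals $\psi'''+3v\psi'+3w\psi$, as shown in Section 6.2(a). Eliminating $\partial_x\psi$ by (2.4) gives the first equation of (1.5). The equations for $\phi$ follow from (2.2). The formulas involving $G$ are verified in Section 6.2(b). ∎

## 3 Study of the limit $\tau\to+\infty$ and proof of Theorem 1.1

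All estimates in this section are uniform in the space variables and locally uniform in $s$. Call $f$ *moderate* if each derivative $\partial_s^nf$, $n\ge0$, is $O(e^{C\tau})$ for some $C$. Call $f$ *negligible* if $e^{\tau^2/4}f$ is moderate.

### Existence and the integrated formula

By Section 6.1, $K+H$ and $P$ are negligible, $Q$ is moderate, and $Q\sim(2\pi\tau)^{-1/2}$. The operator $H\sigma$ is strictly triangular in the time variable and does not depend on $\tau$. Hence the triple of Section 2 satisfies
$$R-R^0=O(e^{-\tau^2/4+C\tau}),\qquad\psi-(1+H\sigma)^{-1}Q=O(e^{-\tau^2/4+C\tau}),$$
$$\phi-(1+H^T\sigma)^{-1}P=O(e^{-\tau^2/2+C\tau}).$$
At a point $\xi$, the difference $(1+H^T\sigma)^{-1}P-P$ involves only values of $P$ at times later than $t_\xi$. By (6.1), these are $O(e^{-c\tau}\Pi(\xi))$. This proves (1.7).

In the same way, $\log F$, $\partial_\tau\log F=\frac12(u_{10}-u_{01})$ and $G$ are $O(e^{-\tau^2/4+C\tau})$. Integrating $4\partial_\tau^2\log F=G$ twice from $+\infty$ gives (1.8).

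### Uniqueness

**Lemma 3.1.** *For any solution of (1.5)–(1.7), $\psi$ is moderate, and $\phi$ and $R-R^0$ are negligible.*

*Proof.* The interior gradient estimate for the heat equation states that
$$|f'(s,\tau)|\le C\sup\bigl(|f|+|f_\tau\mp\tfrac12f''|\bigr),$$
where the supremum is over $[s-1,s+1]\times[\tau-1,\tau+1]$. Condition (1.7) gives the required bounds on $\psi$ and $\phi$ themselves. If they hold for derivatives up to order $n$, apply the estimate to $\partial_s^n\psi$ and $\partial_s^n\phi$ and use (1.6) to obtain order $n+1$. Consequently $R'$ and $R_\tau$ are negligible, and integration from $\tau=+\infty$ shows that $R-R^0$ is negligible. ∎

We use the following consequence of Gronwall's inequality. If $\mathcal D$ is a constant diagonal matrix with nonnegative entries and $y_\tau=\tau\mathcal Dy+O(\|y\|)$, then
$$\|y(\tau)\|\le e^{C(\tau_1-\tau)}\|y(\tau_1)\|,\qquad1\le\tau\le\tau_1.\tag{3.1}$$
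The components of $y$ may lie in Banach spaces. Put
$$\mathbf j[f]=\bigl(f-f''/\tau,\ f'/\sqrt\tau,\ f''/\tau\bigr).$$

**Lemma 3.2.** *Fix $t\in\mathcal T$. Let $f$ be a smooth function of $(s,\tau)$ depending on a point $(t,x)\in Z$.*

*(a) Suppose that $f_\tau-\frac12f''$ and $f'''-(\tau+t)f'-(x+s)f$ are negligible, and that $f=o(Q)$. Then $f$ is negligible.*

*(b) Suppose that $e^{\tau^2/4}(f_\tau+\frac12f'')$ and $e^{\tau^2/4}(f'''-(\tau+t)f'+(x+s)f)$ are negligible, and that $f=o(\Pi)$. Then $e^{\tau^2/4}f$ is negligible.*

*Proof.* (a) Up to negligible terms,
$$2f_\tau=f'',\qquad2f'_\tau=(\tau+t)f'+(x+s)f,\qquad2f''_\tau=(\tau+t)f''+(x+s)f'+f.$$
So $y=\mathbf j[f]$ solves $y_\tau=\mathcal Cy+e$, where $\mathcal C=\frac\tau2\operatorname{diag}(0,1,1)+O(1)$ and $e$ is negligible. Take $s=0$ and let $\mathcal U$ be the propagator of $\mathcal C$. By (3.1), the integral
$$\int_\tau^\infty\mathcal U(\tau,\tau_1)e(\tau_1)\,d\tau_1$$
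is $O(e^{-\tau^2/4+C\tau})$. Adding it to $y$ gives a solution of the homogeneous equation.

The three independent functions $Q,Q_+,Q_-$ of Section 6.1 solve both linear equations in (a) exactly. Hence this homogeneous solution equals $\mathbf j[f^0]$ at $s=0$, for a linear combination $f^0$ of them. In the coordinates $\mathbf j$, the third order equation is a first order system in $s$ with matrix $O(\sqrt\tau)$. It therefore propagates the bound on $\mathbf j[f-f^0]$ to bounded $s$, and it also controls the higher derivatives. Thus $f-f^0$ is negligible.

It follows that $f^0=o(Q)$ for every $s$. By (6.1), $Q_+,Q_-,Q$ have different orders of growth when $x+s>0$. So $f^0=0$.

(b) Use $y=e^{\tau^2/4}\mathbf j[f]$, for which $\mathcal C=\frac\tau2\operatorname{diag}(1,0,0)+O(1)$. The same argument gives $f^0=c_0P_0+c_+P_++c_-P_-$ with $e^{\tau^2/4}(f-f^0)$ negligible. Then $f^0=o(\Pi)$, and (6.1) gives $c_0=0$. Taking $x+s>0$ gives $c_-=0$, and taking $x+s<0$ gives $c_+=0$. ∎

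*Proof of Theorem 1.1.* Only uniqueness remains. Let $(\psi,\phi,R)$ and $(\tilde\psi,\tilde\phi,\tilde R)$ be two solutions.

By Lemma 3.1, in the equations for $\psi$ and $\tilde\psi$ we may drop the terms containing $v$ and $w$, and replace $R$ by $R^0$, with a negligible error. Now $R^0(\xi,\zeta)=0$ unless $t_\zeta<t_\xi$. Induction on increasing $t_\xi$, using Lemma 3.2(a), shows that $\tilde\psi-\psi$ is negligible. Likewise, induction on decreasing $t_\xi$, using Lemma 3.2(b), shows that $e^{\tau^2/4}(\tilde\phi-\phi)$ is negligible.

Fix $s$. Differentiate (1.6) up to twice in $s$, and eliminate third and fourth derivatives by (1.5). This gives a polynomial ordinary differential equation in $\tau$ for
$$(\psi,\psi',\psi'',\phi,\phi',\phi'',R).\tag{3.2}$$
Rewrite it in the variables
$$y=\bigl(\mathbf j[\psi],\ e^{\tau^2/4}\mathbf j[\phi],\ e^{\tau^2/8}(R-R^0)\bigr).$$
Its linear part is $\frac\tau2\operatorname{diag}(0,1,1;\,1,0,0;\,\frac12)+O(1)$. Every nonlinear term has a coefficient that is $O(\tau^Ce^{-\tau^2/8})$.

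Since $y$ and $\tilde y$ are $O(e^{C\tau})$, the estimate (3.1) applies to $\tilde y-y$. We have shown that $\tilde y-y=O(e^{-\tau^2/8+C\tau})$. Letting $\tau_1\to\infty$ in (3.1) gives $\tilde y=y$ for $\tau\ge1$. Uniqueness for the differential equation for (3.2) extends the equality to all $\tau$.

If $\mathcal T=\{0\}$, the same proof works with $R$ omitted. ∎

## 4 Study of the limit $s\to\pm\infty$

From now on we work under the assumptions of Theorem 1.2. Put $W=1-\sigma$, $W_j=1-k_j$ and
$$D(z)=\prod_{j=1}^N(z-a_j)^{-i\nu_j},$$
with principal branches. Since $\sum\nu_j=0$, we have $D=1+O(1/z)$ at infinity. On $\mathbb R$ we have $D_+=D_-W$.

### A Riemann–Hilbert problem for the sine kernel

Let $S(x,y)=\frac{\sin\omega(x-y)}{\pi(x-y)}$. The operator $S$ is an orthogonal projection on $L^2(\mathbb R)$, so $1-S\sigma S\ge\min_jW_j>0$. Hence
$$(1-S\sigma)^{-1}=1+(1-S\sigma S)^{-1}S\sigma$$
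is bounded on $L^2$ uniformly in $\omega$. Also $\|S(x,\cdot)\|_2=\sqrt{\omega/\pi}$ and $(1-S\sigma)^{-1}=1+S\sigma(1-S\sigma)^{-1}$. Therefore, on $[a_1,a_N]$ and as $\omega\to\infty$,
$$\|(1-S\sigma)^{-1}\|_{L^2\to L^2}=O(1),\qquad\|(1-S\sigma)^{-1}\|_{L^\infty\to L^\infty}=O(\omega^{1/2}).\tag{4.1}$$

The vector $\mathbf f=(f_1,f_2)^T=(1-S\sigma)^{-1}(e^{i\omega x},e^{-i\omega x})^T$ is entire. It equals $e^{i\omega z}\mathbf m_1+e^{-i\omega z}\mathbf m_2$, where
$$\mathbf m_1=\binom10+\int\frac{e^{-i\omega y}\sigma(y)\mathbf f(y)}{2\pi i(z-y)}dy,\qquad\mathbf m_2=\binom01-\int\frac{e^{i\omega y}\sigma(y)\mathbf f(y)}{2\pi i(z-y)}dy.$$
The Plemelj formula gives
$$W\mathbf f=e^{i\omega x}\mathbf m_{1,+}+e^{-i\omega x}\mathbf m_{2,-}\quad\text{on }\mathbb R.\tag{4.2}$$
Consequently the matrix
$$\Phi=(\mathbf m_1,\ e^{i\omega z}\mathbf f)\ \text{ for }\operatorname{Im}z>0,\qquad\Phi=(e^{-i\omega z}\mathbf f,\ \mathbf m_2)\ \text{ for }\operatorname{Im}z<0\tag{4.3}$$
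solves the following problem.

**Riemann–Hilbert Problem 4.1.**

- $\Phi$ is analytic off $\mathbb R$, with at most logarithmic singularities at the $a_j$.
- On $\mathbb R$, $\Phi_+=\Phi_-\begin{pmatrix}W&e^{2i\omega x}\\-e^{-2i\omega x}&0\end{pmatrix}$.
- As $z\to\infty$, $\Phi=(I+O(1/z))\begin{pmatrix}1&e^{2i\omega z}\\0&1\end{pmatrix}$ above $\mathbb R$, and $\Phi=(I+O(1/z))\begin{pmatrix}1&0\\e^{-2i\omega z}&1\end{pmatrix}$ below $\mathbb R$.

**Lemma 4.2.** *Let $\eta_j^\omega$ be (1.10) with $2\omega$ in place of $\sqrt3|s|^{1/3}$. As $\omega\to+\infty$,*
$$f_1(a_j)=\sqrt{\ell_j/\kappa_j}\;e^{i(\omega a_j+\eta_j^\omega)}+O(1/\omega).$$

*Proof.* Cut the plane along the lines $\operatorname{Re}z=(a_j+a_{j+1})/2$ into regions $\Omega_j\ni a_j$. In $\Omega_j$ put $t=2\omega(z-a_j)$ and $\nu=\nu_j$. With the Kummer functions $M,U$ on their principal branches, define
$$\mathbf f^0=e^{it/2}\binom{\Gamma(1-i\nu)M(i\nu,1,-it)}{\Gamma(1+i\nu)M(1+i\nu,1,-it)},$$
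$$\mathbf m_1^0=\binom{U(i\nu,1,-it)}{-\frac{\Gamma(1+i\nu)}{\Gamma(-i\nu)}U(1+i\nu,1,-it)},\qquad\mathbf m_2^0=\binom{-\frac{\Gamma(1-i\nu)}{\Gamma(i\nu)}U(1-i\nu,1,it)}{U(-i\nu,1,it)}.$$
By [17, (13.2.41) and (13.7.3)], for $\pm\operatorname{Re}t>0$,
$$e^{\mp\pi\nu}\mathbf f^0=e^{it/2}\mathbf m_1^0+e^{-it/2}\mathbf m_2^0,\qquad(\mathbf m_1^0,\mathbf m_2^0)=(I+O(1/t))\operatorname{diag}\bigl((-it)^{-i\nu},(it)^{i\nu}\bigr).\tag{4.4}$$

Put $\beta=\sqrt{W_{j-1}W_j}$. Then $W=\beta e^{\mp\pi\nu}$ on $\Omega_j\cap\mathbb R$ for $\pm t>0$. Let $T=\beta^{-1/2}\operatorname{diag}(h,1/h)$, where
$$h(z)=e^{i\omega a_j}(2\omega)^{i\nu}\prod_{l<j}(z-a_l)^{-i\nu_l}\prod_{l>j}(a_l-z)^{-i\nu_l}.$$
The matrices $T^{\pm1}$ are analytic in $\Omega_j$ and bounded uniformly in $\omega$. By (4.4), the triple
$$\bigl(T\mathbf f^0,\ \ \beta e^{-i\omega a_j}T\mathbf m_1^0,\ \ \beta e^{i\omega a_j}T\mathbf m_2^0\bigr)$$
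satisfies (4.2). So the matrix $\Phi^j$ built from it as in (4.3) has the same jump as $\Phi$ in $\Omega_j$. Its determinant does not involve $h$ and extends to an entire function of $t$ tending to $1$. Hence $\det\Phi^j=1$.

Write $W$ for $W(\operatorname{Re}z)$. From (4.4) and $e^{2\pi\sum_{l>j}\nu_l}=W_j$ we obtain, as $t\to\infty$,
$$\Phi^j=(I+O(1/t))\begin{pmatrix}D&De^{2i\omega z}/W\\0&1/D\end{pmatrix}\quad\text{above }\mathbb R,$$
$$\Phi^j=(I+O(1/t))\begin{pmatrix}D&0\\e^{-2i\omega z}/(DW)&1/D\end{pmatrix}\quad\text{below }\mathbb R.$$
The right-hand factors do not depend on $j$.

The function equal to $\Phi(\Phi^j)^{-1}$ in each $\Omega_j$ is therefore analytic off the vertical lines and is $I+O(1/z)$ at infinity. Its jumps are $I+O(\omega^{-1}(1+|z|)^{-1})$, so they differ from $I$ by $O(1/\omega)$ in $L^2\cap L^\infty$. By the small norm theorem [14], its value at $a_j$ is $I+O(1/\omega)$. Hence
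$$f_1(a_j)=\beta^{-1/2}h(a_j)\Gamma(1-i\nu)+O(1/\omega).$$
Finally, $|\Gamma(1-i\nu)|^2/\beta=\pi\nu/(\beta\sinh\pi\nu)=\ell_j/\kappa_j$. ∎

### Asymptotics of $p$ and $q$

*Proof of Theorem 1.2(i).* Let $s\to+\infty$ and put $\mu=r+i\omega:=-g'(s)+i\vartheta'(s)$. Then $\mu=e^{2\pi i/3}s^{1/3}(1+O(s^{-2/3}))$. The functions $g''$ and $\vartheta''$ are $O(s^{-2/3})$. So (6.2) gives, for $x\in[a_1,a_N]$,
$$\begin{aligned}\hat Q_n(x)&:=\gamma(s)^{-1}e^{g(s)-rx}Q^{(n)}(s+x)=\operatorname{Re}\bigl(\mu^ne^{i(\vartheta(s)+\omega x-\pi/6)}\bigr)+O(s^{(n-2)/3}),\\ \hat P_n(x)&:=\gamma(s)^{-1}e^{rx-g(s)}P^{(n)}(s+x)=\operatorname{Re}\bigl((-\mu)^ne^{-i(\vartheta(s)+\omega x-\pi/3)}\bigr)+O(s^{(n-2)/3}).\end{aligned}$$

Let $\hat K(x,y)=e^{-r(x-y)}K(x,y)$. Insert these expansions in the last identity of (2.1), and use
$$\mu^2+|\mu|^2+\bar\mu^2=O(1),\qquad\tfrac32\gamma^2\mu^2e^{i\pi/6}=-\tfrac i\pi+O(s^{-2/3}).$$
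This gives
$$(x-y)\hat K(x,y)=\tfrac1\pi\sin\omega(x-y)+O(s^{-2/3}).$$
Because $\partial_x\hat Q_n=\hat Q_{n+1}-r\hat Q_n$, the $x$-derivative of this error is $O(s^{-1/3})$. The error also vanishes at $x=y$. So $\mathcal E=\hat K-S$ satisfies
$$|\mathcal E(x,y)|\le C\min\Bigl(s^{-1/3},\frac{s^{-2/3}}{|x-y|}\Bigr),\qquad\|\mathcal E\|_{L^2\to L^\infty}=O(s^{-1/2}).$$

The function $\hat\psi=\gamma(s)^{-1}e^{g(s)-rx}\psi$ solves $(1-S\sigma)\hat\psi=\hat Q_0+\mathcal E\sigma\hat\psi$. The first bound in (4.1) gives $\|\hat\psi\|_2=O(1)$. Since $S\sigma$ is a real operator, the second bound then gives
$$\hat\psi=\operatorname{Re}\bigl(e^{i(\vartheta(s)-\pi/6)}f_1\bigr)+O(s^{1/6}s^{-1/2})$$
uniformly on $[a_1,a_N]$. Lemma 4.2 yields the formula for $q_j$. The same argument with $\hat K^T$ and $\hat P_0$ yields the formula for $p_j$.

For $s\to-\infty$, note that $Q$ is even, $P$ is odd, and $K$ is invariant under $(x,y,s)\mapsto(-x,-y,-s)$. Apply the result to the weight $\sigma(-x)$, for which $\nu_j$ and $\eta_j$ change sign. ∎

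*Proof of Corollary 1.3.* Put $\varphi_j=\vartheta(s+a_j)+\eta_j(s)$. Since $\sum\ell_j=0$, formula (1.11) gives
$$3\pi s^{2/3}(\log F)''=\sum_j\ell_j\sin2\varphi_j+o(1),\qquad s\to+\infty.$$
The derivatives of $\varphi_j+\varphi_l$, and of $\varphi_j-\varphi_l$ for $j\ne l$, are eventually monotone and have modulus at least $cs^{-2/3}$. Integration by parts shows that the mean square of the right side over $[s_0,2s_0]$ tends to $\frac12\sum\ell_j^2$.

If (1.3) held, the same computation with (6.2) would give the limit $\frac12\sum\kappa_j^2$. But
$$|\ell_j|=\Bigl|\int_{k_{j-1}}^{k_j}\frac{dk}{1-k}\Bigr|>|\kappa_j|\quad\text{for every }j.\qquad∎$$

*Proof of Theorem 1.2(iii).* Multiply the integrals over $\Sigma_+$ in $K$ and $P$ by $\alpha\in\mathbb C$. The identities (2.1) still hold. So Section 2 gives a solution $(p^\alpha,q^\alpha)$ of (1.2) and of the heat equations wherever the new determinant $F^\alpha$ is nonzero. This determinant is entire in $(\alpha,s,\tau)$.

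Fix $\tau$. Since $F^1>0$, the real analytic set $\{(s,\alpha)\in\mathbb R\times\mathbb C:F^\alpha=0\}$ has discrete fibres over $s$. Its dimension is therefore at most one. Hence for almost every $\alpha$ the solution is smooth on all of $\mathbb R$.

The function $P_+$ and its derivatives are bounded as $x\to+\infty$, so (6.2) also holds for $P_-+\alpha P_+$. The proof of (i) at $+\infty$ applies without change.

Suppose that two values of $\alpha$ give the same solution at our $\tau$. By the differential equation for (3.2), the solutions agree on an open set of $(s,\tau)$. They are meromorphic on $\mathbb C^2$, so they agree everywhere. However, for $a_1+s<0$ the estimates of Section 3 give $p_1^\alpha/P_+(a_1+s,\tau)\to\alpha\sqrt{\kappa_1}$ as $\tau\to+\infty$. So the two values of $\alpha$ are equal. ∎

## 5 A Lax pair and proof of Theorem 1.2(ii)

Call a solution of (1.2) on $\mathbb R$ *admissible* if it satisfies (1.11) at both ends with errors $o(1)$ and with some real phases of bounded derivative. In this section $(p,q)$ is any admissible solution, and $v=p^Tq$, $w=p^Tq'$, $w^*=p'^Tq$. We show that its Lax pair has a fundamental solution whose jump depends only on $W$.

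### The Lax pair

Let $E_{ab}$ denote the $3\times3$ matrix units. Put
$$\mathbf q_j=(q_j,q_j',q_j'')^T,\qquad\mathbf p_j=\bigl(p_j''+(3v-\tau)p_j,\,-p_j',\,p_j\bigr),$$
$$A=\begin{pmatrix}0&1&0\\0&0&1\\s+z-3w&\tau-3v&0\end{pmatrix},\qquad B=A+B_0+\sum_j\frac{\mathbf q_j\mathbf p_j}{z-a_j},$$
where $B_0=vE_{21}+vE_{32}+(v'+w)E_{31}$. The system (1.2) says that $\mathbf q_j'=A\mathbf q_j$ and $\mathbf p_j'=-\mathbf p_jA$ at $z=a_j$. By Section 6.2(c), the equations
$$\mathbf y'=A\mathbf y,\qquad\mathbf y_z=B\mathbf y\tag{5.1}$$
are compatible. We call their joint solutions *flat*. We use the same word for rows with $\mathbf n'=-\mathbf nA$ and $\mathbf n_z=-\mathbf nB$.

The pair $(-ip(-s),iq(-s))$ is admissible for the weight $\sigma(-x)$, up to the order of the components and the choice of square roots. The map $\mathbf y\mapsto\operatorname{diag}(1,-1,1)\mathbf y(-s,-z)$ relates the two Lax pairs. So statements at $s=+\infty$ transfer to $s=-\infty$.

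For large $x=s+z$, let $\lambda_m\sim e^{2\pi im/3}x^{1/3}$, $m=0,1,2$, be the roots of $\lambda^3-\tau\lambda=x$. Put $\Lambda=\operatorname{diag}(\lambda_m)$. Let $V$ be the matrix with columns $(1,\lambda_m,\lambda_m^2)^T$. The rows of $V^{-1}$ are $(\lambda_m^2-\tau,\lambda_m,1)/(3\lambda_m^2-\tau)$. Hence
$$V^{-1}E_{ab}V=O(|x|^{(b-a)/3}),\qquad V^{-1}V_x=O(1/x).$$
With $\mathbf y=V\mathbf u$, the system (5.1) takes the form
$$\mathbf u'=(\Lambda+A^\sharp)\mathbf u,\qquad\mathbf u_z=(\Lambda+B^\sharp)\mathbf u.$$
Components in this frame are indexed by $0,1,2$, with basis vectors $e_0,e_1,e_2$.

**Lemma 5.1.**

*(a) If $|x|$ is large and $|x|\ge c(1+|s|)$, then $\|A^\sharp\|\le C(1+|s|)^{-2/3}|x|^{-1/3}$.*

*(b) As $s\to+\infty$, locally uniformly in $z\notin\{a_j\}$, the matrix $B^\sharp$ is bounded and its diagonal tends to $(0,\ \partial_z\log D,\ -\partial_z\log D)$.*

*(c) For all $j$, $\mathbf p_j\mathbf q_j=0$. In particular $\operatorname{Tr}B=0$.*

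*(d) For fixed $s$ and $z\to\infty$, $B^\sharp=O(|z|^{-1/3})$, and its diagonal is $O(1/z)$.*

*Proof.* We first show that (1.11) may be differentiated. For large $s_0$, use the variable $t=s_0^{1/3}(s-s_0)\in[-1,1]$, and put
$$\hat q_j=s_0^{1/3}e^{g(s_0+a_j)}q_j,\qquad\hat p_j=s_0^{1/3}e^{-g(s_0+a_j)}p_j.$$
The vector $f=(\hat p,\hat q)$ is bounded uniformly in $s_0$, and (1.2) gives $|f_{ttt}|\le C(|f|+|f_t|)$. The interpolation inequality
$$\|f_t\|_\infty+\|f_{tt}\|_\infty\le\varepsilon\|f_{ttt}\|_\infty+C_\varepsilon\|f\|_\infty$$
shows that $f_{ttt}$ is bounded.

By admissibility, $\hat q_j$ differs by $o(1)$ from a combination of $\exp(e^{\pm2\pi i/3}t)$ with bounded coefficients. The same holds for $\hat p_j$, with $-t$ in place of $t$. Applied to these differences, the interpolation inequality shows that their first two derivatives are $o(1)$.

Consequently $v=O(|s|^{-2/3})$ and $w,w^*=O(|s|^{-1/3})$ at both ends, which gives (a). Moreover, let $\varphi_j$ be the sum of $\vartheta(s+a_j)$ and the given phase. For bounded $z$ and $s\to+\infty$,
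$$V^{-1}\mathbf q_j=\tfrac12\sqrt{\ell_j}\,\gamma\,e^{-g(s+a_j)}\Bigl[\bigl(0,\ e^{i(\varphi_j-\pi/6)},\ e^{-i(\varphi_j-\pi/6)}\bigr)^T+o(1)\Bigr],$$
$$\mathbf p_jV=\tfrac32\sqrt{\ell_j}\,\gamma\,e^{g(s+a_j)}\Bigl[\bigl(0,\ \lambda_1^2e^{-i(\varphi_j-\pi/3)},\ \lambda_2^2e^{i(\varphi_j-\pi/3)}\bigr)+o(s^{2/3})\Bigr].$$
So $V^{-1}\mathbf q_j\mathbf p_jV$ is bounded and its diagonal tends to $(0,-i\nu_j,i\nu_j)$. The other terms of $B^\sharp$ are $O(1/s)$. This proves (b).

The product $\mathbf p_j\mathbf q_j$ does not depend on $s$ and is the trace of $V^{-1}\mathbf q_j\mathbf p_jV$. This gives (c). Part (d) is computed in Section 6.2(d). ∎

### Recessive solutions

The next lemma is a standard invariant cone argument.

**Lemma 5.2.** *Consider $\mathbf u_t=(\operatorname{diag}(\mu_n)+\mathcal N)\mathbf u$ with continuous coefficients. Suppose that, for one index $m$,*
$$\operatorname{Re}(\mu_n-\mu_m)\ge\delta(t)>0\quad(n\ne m),\qquad\|\mathcal N\|\le\varepsilon\delta,\qquad0<\varepsilon\le\tfrac18.$$
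*Let $\mathbf u^\perp=\mathbf u-u_me_m$.*

*(a) The cone $|\mathbf u^\perp|\le5\varepsilon|u_m|$ is invariant as $t$ decreases.*

*(b) If the interval is $[t_0,\infty)$ and $\int\delta=\infty$, exactly one solution with $u_m(t_0)=1$ stays in the cone. For every solution $\tilde{\mathbf u}$ not proportional to it, $|\mathbf u|/|\tilde{\mathbf u}|=O(e^{-\frac12\int_{t_0}^t\delta})$. If the coefficients depend holomorphically on a parameter and the hypotheses hold uniformly, then $\mathbf u$ is holomorphic in that parameter.*

*Proof.* The ratio $r=|\mathbf u^\perp|/|u_m|$ satisfies $r_t\ge\delta r-\varepsilon\delta(1+r)^2$. The right side is positive at $r=5\varepsilon$ and at $r=1$. This proves (a).

For (b), take the solutions proportional to $e_m$ at $t_1$, normalise them at $t_0$, and let $t_1\to\infty$ along a subsequence. The limit stays in the cone, and so $(\log|u_m|)_t\le\operatorname{Re}\mu_m+2\varepsilon\delta$.

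A nonzero solution with $\tilde u_m(t_0)=0$ has $r\ge1$ for all $t$. Hence $(\log|\tilde{\mathbf u}^\perp|)_t\ge\operatorname{Re}\mu_m+\delta-2\varepsilon\delta$. These solutions span a complement of $\mathbf u$, which gives the estimate and uniqueness. Holomorphy follows from Montel's theorem. ∎

Call a nonzero solution of the $s$-equation *recessive at $\pm\infty$* if, for some $c>0$, its norm is $O(e^{-c|s|^{1/3}})$ times that of every solution not proportional to it. The same definition applies to rows. A recessive solution is unique up to a factor.

For $0<\arg x<\pi$ and $|x|\to\infty$, uniformly in $\arg x$,
$$\operatorname{Re}(\lambda_2-\lambda_1)\sim\sqrt3\,|x|^{1/3}\sin\frac{\arg x}3,\qquad\operatorname{Re}(\lambda_0-\lambda_2)\sim\sqrt3\,|x|^{1/3}\sin\frac{\pi-\arg x}3.\tag{5.2}$$
Indeed, each left side vanishes on the corresponding half-axis, where the two roots are conjugate, and the expansion of the roots may be differentiated in $\arg x$. Both gaps are at least $c\operatorname{Im}x\,|x|^{-2/3}$. In the lower half-plane the indices $1$ and $2$ are exchanged.

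**Lemma 5.3.** *There are flat columns $\mathbf y_\pm$ on each half of $\mathbb C\setminus\mathbb R$, and flat rows $\mathbf n_\pm$ entire in $z$, that are recessive at $\pm\infty$. They have the following properties.*

*(a) The column $\mathbf y_0=\mathbf n_+\times\mathbf n_-$ is flat and entire. Also $\mathbf n_\pm\mathbf y_\pm=0$ and $\mathbf n_\mp\mathbf y_\pm\ne0$.*

*(b) Fix $s$ and let $z\to\infty$ along a ray in the open upper half-plane. Then $V^{-1}\mathbf y_-$, $V^{-1}\mathbf y_+$ and $V^{-1}\mathbf y_0$ are nonzero multiples of $e_m+O(|z|^{-2/3})$, with $m=0,1,2$ respectively. In the lower half-plane the indices $1$ and $2$ are exchanged.*

*Proof.* For bounded $z$ and $s\to+\infty$ we have $A^\sharp=O(1/s)$. By (5.2) and Lemma 5.2, a recessive column exists for each nonreal $z$. Its direction in the frame $V$ tends to $e_1$ if $\operatorname{Im}z>0$, and to $e_2$ if $\operatorname{Im}z<0$. A recessive row exists for every $z\in\mathbb C$. It can locally be chosen holomorphic in $z$, and its direction tends to $e_0^T$. These limits are locally uniform in $z$. The column and the row both tend to zero, so their constant product vanishes.

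Let $z$ be near $z_0\notin\{a_j\}$. By Lemma 5.1(b), the norm of a flat solution in the frame $V$ changes by at most a factor $e^{C|z-z_0|s^{1/3}}$ between $z_0$ and $z$. Thus a flat solution that is recessive at $z_0$ is recessive near $z_0$. The recessive lines are therefore spanned by flat solutions.

Near $a_j$, let $\mathbf n$ be a holomorphic family of recessive rows. We have just shown that $\mathbf n_z+\mathbf nB=\chi(z)\mathbf n$ for $z\ne a_j$. The product $\mathbf n(s,a_j)\mathbf q_j(s)$ is constant in $s$ and tends to zero. So $\mathbf nB$, and hence $\chi$, is regular at $a_j$. The flat row $e^{-\int\chi}\mathbf n$ is then holomorphic there, and $\mathbf n_+$ is entire. The end $-\infty$ is treated by reflection.

Now let $z$ be large on a nonreal ray, so that $|x|\asymp|s|+|z|$ for all real $s$. By Lemma 5.1(a) and (5.2), Lemma 5.2 applies on the whole $s$-line, in either direction, with
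$$\varepsilon\le C\sup_s\frac{|x|^{1/3}}{(1+|s|)^{2/3}|z|}=O(|z|^{-2/3}).$$
For $\operatorname{Im}z>0$, the directions of $\mathbf y_+,\mathbf y_-,\mathbf n_+,\mathbf n_-$ are therefore $e_1,e_0,e_0^T,e_1^T$, up to $O(|z|^{-2/3})$. This gives (b) and $\mathbf n_\mp\mathbf y_\pm\ne0$. The lower half-plane is treated in the same way. The cross product is flat because $A$ and $B$ are traceless. ∎

### The jump matrix

Write $\uparrow$ and $\downarrow$ for boundary values on $\mathbb R$ from above and from below.

**Proposition 5.4.** *The columns $\mathbf y_\pm$ can be normalised so that the invertible matrix $\Psi=(\mathbf y_0,\mathbf y_+,\mathbf y_-)$ satisfies*
$$\Psi^\uparrow=\Psi^\downarrow\begin{pmatrix}1&W&W\\0&1&0\\0&0&1\end{pmatrix}\quad\text{on }\mathbb R\setminus\{a_1,\dots,a_N\}.$$

This matrix appears in [11, 13], where it is derived from the Fredholm determinant. Here it is derived from the boundary conditions alone.

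*Proof.* Normalise $\mathbf n_-\mathbf y_+=1$ in both half-planes. Let $I_j=(a_j,a_{j+1})$, with $a_0=-\infty$ and $a_{N+1}=+\infty$. On $I_j$, the flat column $\mathbf y_+^\uparrow-\mathbf y_+^\downarrow$ is annihilated by $\mathbf n_+$ and $\mathbf n_-$. It therefore equals $c_j\mathbf y_0$ for a constant $c_j$. The triple product formula gives
$$\mathbf y_+^\downarrow\times\mathbf y_+^\uparrow=c_j\mathbf n_+\quad\text{on }I_j.\tag{5.3}$$

Fix $z\in I_j$ and $z_0\in I_N$. Join them by the polygonal path with vertices $z_0,\ z_0+i,\ z+i,\ z$, and let $s\to+\infty$. On the horizontal segment, the direction of $\mathbf u=V^{-1}\mathbf y_+$ tends to $e_1$.

On a vertical segment, parametrised by its height, $\mathbf u$ solves a system with matrix $i(\Lambda+B^\sharp)$. Here $\operatorname{Re}(i\lambda_m)$ is smallest for $m=1$, with a gap of order $s^{1/3}$, while $B^\sharp$ is bounded. By Lemma 5.2(a), the direction tends to $e_1$ on the whole path.

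Lemma 5.1(b) now gives $\partial_z\log u_1=\lambda_1+\partial_z\log D+o(1)$ along the path. The same argument applies below the real axis. It also applies to the component $n_0=\mathbf n_+Ve_0$, since the direction of $\mathbf n_+V$ tends to $e_0^T$. We obtain
$$\frac{u_1^\uparrow(z)}{u_1^\uparrow(z_0)}\sim\frac{D_+(z)}{D(z_0)}e^{\int_{z_0}^z\lambda_1},\qquad\frac{u_2^\downarrow(z)}{u_2^\downarrow(z_0)}\sim\frac{D(z_0)}{D_-(z)}e^{\int_{z_0}^z\lambda_2},\qquad\frac{n_0(z)}{n_0(z_0)}\sim e^{-\int_{z_0}^z\lambda_0}.$$

Pairing (5.3) with $Ve_0$ gives $c_jn_0\sim-u_1^\uparrow u_2^\downarrow\det V$. In particular $c_j\ne0$. We have $\lambda_0+\lambda_1+\lambda_2=0$ and $\det V(s+z)\sim\det V(s+z_0)$. Since the $c_j$ do not depend on $s$, it follows that
$$c_j/c_N=D_+(z)/D_-(z)=W_j.$$
Dividing $\mathbf y_+$ by $c_N$ gives the second column of the jump. The third column follows by reflection. Invertibility follows from Lemma 5.3(b), because $\det\Psi$ is constant. ∎

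*Proof of Theorem 1.2(ii).* Let $(p,q)$ be the solution (1.9), which is admissible by part (i). Let $(\tilde p,\tilde q)$ be another admissible solution, and put $Y=\tilde\Psi\Psi^{-1}$.

By Proposition 5.4, $Y$ has no jump. By Lemma 5.1(c), the residues of $B$ and $\tilde B$ are nilpotent, so $Y$ grows at most like a power of a logarithm at each $a_j$. Hence $Y$ is entire in $z$. Its determinant is a nonzero constant.

Fix $s$. The $z$-equations in the frame $V$ have coefficients $O(|z|^{1/3})$, so $Y$ has order at most $4/3$. On the rays $\arg z=\pm\pi/4,\pm3\pi/4$, Lemma 5.3(b) gives
$$V^{-1}\Psi=(I+O(|z|^{-2/3}))\operatorname{diag}(d_m)$$
after a permutation of the columns. By Lemma 5.1(d), $\partial_z\log d_m=\lambda_m+O(1/z)$. The same holds for $\tilde\Psi$. Therefore
$$V^{-1}YV=(I+o(1))\operatorname{diag}(\tilde d_m/d_m)(I+o(1))\tag{5.4}$$
grows at most polynomially on these rays. The sectors between them have opening $\pi/2<3\pi/4$. By the Phragmén–Lindelöf theorem, $Y$ is a polynomial in $z$.

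Since $z=\lambda_m^3-\tau\lambda_m-s$, the three diagonal entries of $V^{-1}YV$ are the values of a single rational function at $\lambda_0,\lambda_1,\lambda_2$. Their moduli are thus asymptotically equal. By (5.4), the $m$-th entry is $\tilde d_m/d_m+o(\max_n|\tilde d_n/d_n|)$. So the three numbers $|\tilde d_m/d_m|$ are asymptotically equal too. Their product tends to $|\det Y|$, and hence they are bounded.

It follows that $Y_{ab}=O(|z|^{(a-b)/3})$ on the rays. Thus $Y_{12}=Y_{13}=0$, and $Y_{11}=h(s)$ does not depend on $z$.

The first row of $\tilde\Psi$ is therefore $h$ times that of $\Psi$. Both matrices are Wronskian matrices in $s$ with constant nonzero determinant, so $h^3$ is a nonzero constant. Hence $h$ is constant and $\tilde\Psi=h\Psi$. This gives $\tilde A=A$ and $\tilde B=B$.

Comparing residues, we find $\tilde{\mathbf q}_j\tilde{\mathbf p}_j=\mathbf q_j\mathbf p_j\ne0$. The vectors $\tilde{\mathbf q}_j$ and $\mathbf q_j$ solve the same linear system, so $\tilde q_j=\epsilon_jq_j$ and $\tilde p_j=p_j/\epsilon_j$ for a constant $\epsilon_j$. The cosines in (1.11) are real and oscillate with amplitude one, so $\epsilon_j=\pm1$. If the phases of $\tilde q_j$ are those of (1.10), then $\epsilon_j=1$. ∎

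## 6 Appendix

### 6.1 Asymptotics of $P$ and $Q$

Let $Q_\pm$ be the integral of $e^{-\theta_{x,\tau}}$ from $i\infty$ to $\pm\infty$. Let $P_0$ be the integral of $e^{\theta_{x,\tau}}$ from $e^{3\pi i/4}\infty$ to $e^{i\pi/4}\infty$. They solve the same linear equations as $Q$ and $P$, respectively. As $\tau\to+\infty$, locally uniformly in $x$, Laplace's method gives
$$\begin{gathered}Q\sim\frac1{\sqrt{2\pi\tau}},\qquad Q_\pm\sim\pm\sqrt{\frac\pi\tau}\,e^{\tau^2/4\pm x\sqrt\tau},\\ P_0\sim\sqrt{\frac{2\pi}\tau},\qquad P_\pm\sim\mp\frac{e^{-\tau^2/4\mp x\sqrt\tau}}{2\sqrt{\pi\tau}}.\end{gathered}\tag{6.1}$$
For $Q$ and $Q_\pm$, integrate along the coordinate axes. For $P_0$, use the rays of arguments $5\pi/6$ and $\pi/6$. For $P_\pm$, use the two branches of the hyperbola $\mu^2=\tau+iy$, $y\in\mathbb R$. On this hyperbola
$$\frac{\mu^4}4-\frac{\tau\mu^2}2=-\frac{\tau^2+y^2}4,\qquad|\operatorname{Re}\mu|\ge\sqrt\tau.$$
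The same contours show that $Q$ is moderate and that $P$ and $K+H$ are negligible.

For fixed $\tau$ and $x\to+\infty$, put $\mu=-g'(x)+i\vartheta'(x)$. The classical saddle point formulas (see [7] or [11, Section 2.1]) read
$$\begin{aligned}Q^{(n)}(x)&=\gamma(x)e^{-g(x)}\Bigl[\operatorname{Re}\bigl(\mu^ne^{i(\vartheta(x)-\pi/6)}\bigr)+O(x^{(n-2)/3})\Bigr],\\ P^{(n)}(x)&=\gamma(x)e^{g(x)}\Bigl[\operatorname{Re}\bigl((-\mu)^ne^{-i(\vartheta(x)-\pi/3)}\bigr)+O(x^{(n-2)/3})\Bigr].\end{aligned}\tag{6.2}$$
The contributions come from the two nonreal saddle points. At the upper one, $\theta_{x,\tau}=g-i\vartheta+O(x^{-2/3})$. The contour crosses it in the direction $e^{i\pi/3}$ for $Q$ and $e^{5\pi i/6}$ for $P$. This accounts for the two different constant phases.

### 6.2 Algebraic computations

**(a) The third order equation.** By (2.6) and $\psi_3=\psi_2'-u_{02}\psi$, the expression $\psi_3+u\psi_2-u_{10}\psi_1+u_{20}\psi$ equals
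$$\psi'''+(2v-u^2-u_{01}-u_{10})\psi'+\bigl(v'+uv-u_{01}'+u_{20}-u_{02}+uu_{10}-uu_{01}\bigr)\psi.$$
The first bracket is $3v$. By (2.3), the last four terms of the second bracket add up to $u_{10}'-u_{01}'$. By (2.5), $u_{01}'=uv-w$ and $u_{10}'=uv-w^*$. Since $v'=w+w^*$, the second bracket is $3w$.

**(b) The formulas for $G$.** From (2.1) and (2.3),
$$\begin{aligned}2\partial_\tau u_{mn}&=u_{m,n+2}-u_{m+2,n}+u_{m1}u_{0n}-u_{m0}u_{1n}\\&=u_{m,n+1}'-u_{m+1,n}'+u_{m0}'u_{0n}-u_{m0}u_{0n}'.\end{aligned}$$
Since $2\partial_\tau\log F=u_{10}-u_{01}$, formula (2.5) gives
$$4\partial_\tau^2\log F=\langle\phi_2,\psi\rangle+\langle\phi,\psi_2\rangle-2\langle\phi_1,\psi_1\rangle-u\bigl(\langle\phi_1,\psi\rangle+\langle\phi,\psi_1\rangle\bigr)+v(u_{10}+u_{01}).$$
After substitution of (2.6), the terms containing $u,u_{01},u_{10}$ cancel and $G$ remains.

If $\mathcal T=\{0\}$, then $[x,R]=\rho[x,K](1-\sigma K)^{-1}$. By (2.1) and (2.6),
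$$(x-y)R(x,y)=\psi''\otimes\phi-\psi'\otimes\phi'+\psi\otimes\phi''+(3v-\tau)\,\psi\otimes\phi.$$
Setting $x=y$ and integrating against $d\sigma$ gives $G=\tau v-v^2-\langle\phi',\psi'\rangle$.

**(c) Compatibility of (5.1).** Put $\mathcal S=\sum_j\mathbf q_j\mathbf p_j$. We have
$$(\mathbf q_j\mathbf p_j)'=[A,\mathbf q_j\mathbf p_j]-(z-a_j)[E_{31},\mathbf q_j\mathbf p_j].$$
So the condition $B'-A_z=[A,B]$ reduces to $A'-E_{31}+B_0'-[A,B_0]=[E_{31},\mathcal S]$. Both sides equal
$$\begin{pmatrix}-v&0&0\\-w&0&0\\p''^Tq-p^Tq''+(3v-\tau)v&-w^*&v\end{pmatrix}.$$

**(d) Proof of Lemma 5.1(d).** For fixed $s$,
$$B-V\Lambda V^{-1}=vE_{21}-2vE_{32}+(w^*-w)E_{31}+\mathcal S/z+O(z^{-2}).$$
This gives $B^\sharp=O(|z|^{-1/3})$. Write $\lambda=\lambda_m$. We have $\mathcal S_{13}=v$, $\mathcal S_{12}=-w^*$, $\mathcal S_{23}=w$ and $1/z=\lambda^{-3}+O(\lambda^{-5})$. Hence
$$(3\lambda^2-\tau)B^\sharp_{mm}=-v\lambda+w^*-w+\lambda^{-3}\bigl(v\lambda^4+(w-w^*)\lambda^3\bigr)+O(1/\lambda)=O(1/\lambda),$$
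so that $B^\sharp_{mm}=O(1/z)$.

## References

1. M. Adler, M. Cafasso, P. van Moerbeke, *Nonlinear PDEs for gap probabilities in random matrices and KP theory*, Physica D 241 (2012).
2. M. Adler, P. van Moerbeke, *PDEs for the Gaussian ensemble with external source and the Pearcey distribution*, Comm. Pure Appl. Math. 60 (2007).
3. G. Amir, I. Corwin, J. Quastel, *Probability distribution of the free energy of the continuum directed random polymer in 1+1 dimensions*, Comm. Pure Appl. Math. 64 (2011).
4. R. Beals, P. Deift, C. Tomei, *Direct and Inverse Scattering on the Line*, AMS, 1988.
5. M. Bertola, M. Cafasso, *The transition between the gap probabilities from the Pearcey to the Airy process: a Riemann–Hilbert approach*, arXiv:1005.4083.
6. M. Bertola, M. Cafasso, *Riemann–Hilbert approach to multi-time processes: the Airy and the Pearcey case*, arXiv:1104.4940.
7. P. Bleher, A. Kuijlaars, *Large n limit of Gaussian random matrices with external source, part III: double scaling limit*, Comm. Math. Phys. 270 (2007).
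8. T. Bothner, M. Cafasso, A. Jaconelli, S. Tarricone, *Integro-differential integrable equations for random matrices and directed polymers*, arXiv:2612.07346.
9. E. Brézin, S. Hikami, *Universal singularity at the closure of a gap in a random matrix theory*, Phys. Rev. E 57 (1998).
10. C. Charlier, *Large gap asymptotics for the generating function of the sine point process*, arXiv:1906.11079.
11. C. Charlier, P. Moreillon, *On the generating function of the Pearcey process*, Ann. Appl. Probab. 33 (2023); arXiv:2107.01859.
12. T. Chouteau, *A Riemann Hilbert approach to the study of the generating function associated to the Pearcey process*, arXiv:2209.02411. Statement numbers refer to the arXiv version.
13. D. Dai, S.-X. Xu, L. Zhang, *On the deformed Pearcey determinant*, arXiv:2007.12691.
14. A. Fokas, A. Its, A. Kapaev, V. Novokshenov, *Painlevé Transcendents: The Riemann–Hilbert Approach*, AMS, 2006.
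15. S. Hastings, J. McLeod, *A boundary value problem associated with the second Painlevé transcendent and the Korteweg–de Vries equation*, Arch. Rational Mech. Anal. 73 (1980).
16. A. Its, I. Krasovsky, *Hankel determinant and orthogonal polynomials for the Gaussian weight with a jump*, Contemp. Math. 458 (2008).
17. *NIST Digital Library of Mathematical Functions*, Chapter 13.
18. A. Okounkov, N. Reshetikhin, *Random skew plane partitions and the Pearcey process*, Comm. Math. Phys. 269 (2007).
19. C. Tracy, H. Widom, *The Pearcey process*, Comm. Math. Phys. 263 (2006).
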